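# Unlearning Nodes from Graph Classifiers: Sharp Rates in the Size of the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Social platforms must be able to erase a user from the graphs on which their classifiers were trained. For classifiers built on the Graph Scattering Transform (GST), Pan, Chien and Milenkovic bounded the gradient residual left by one Newton update. With $n$ training graphs of $g$ nodes each, their bound is $O(1/(ng))$ for erasing a feature and $O(1/n)$ for deleting a node. We improve both to $O(1/(ng^2))$ for polynomial random-walk wavelets, on arbitrary graphs, and prove a matching lower bound. Feature removal needs no change to the model, and neither does the removal of a typical node. To cover every node, we construct a shift operator that moves by a constant in entrywise $\ell_1$ norm when any node leaves any graph. It equals the usual lazy walk on every graph without hubs, whether sparse or dense, and we show that some modification is necessary. Finally, we certify $\Omega(ng)$ consecutive node removals without retraining, using noise of size $O(1/g)$.

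## 1 Introduction

Graph classifiers are often trained on networks whose nodes are people, and privacy law entitles those people to withdraw. Machine unlearning tries to honor such requests without training again. Pan, Chien and Milenkovic [1] gave the first guarantees for graph classification. They embed each graph by a GST, fit a linear classifier, and answer a request with one Newton step. The gradient that remains after this step, the *residual*, governs how much noise is needed and how soon one must retrain.

One person is a $1/g$ fraction of a graph, so deletions should become easier as graphs grow. The node removal bound of [1] has no such dependence. The obstacle is that the stability estimates used there charge a structural perturbation to the norm of the whole signal. To our knowledge, the bounds of [1] are still the best available for this problem.

**Our contributions.** We determine the dependence on $g$ for the same Newton update. The table suppresses the constants of the loss and of the architecture.

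| Request | Bound in [1] | This paper |
|---|---|---|
| One feature, ordinary GST | $1/(ng)$ | $1/(ng^2)$, tight |
| Node $v$, ordinary GST | $1/n$ | $(1+\nu_v)^2/(ng^2)$, where the $\nu_v$ average to $1$ |
| Any node, balanced GST | $1/n$ | $1/(ng^2)$, tight |
| Any $m$ nodes, balanced GST | $m^2/n$ | $m^2/(ng^2)$, tight for $m\le n/2$ |

These results assume nothing about degrees, density or spectral gaps. They cover all polynomial wavelets of the walk, including the geometric wavelets used in the experiments of [1]. For smooth nonpolynomial wavelets of the adjacency matrix we prove a weaker, average-case improvement. The main new tool is the balanced shift of Theorem 4.3.

## 2 Related Works

**Machine unlearning.** The Newton update and its residual analysis are due to Guo et al. [2]. Later work obtains smaller errors from additional second-order steps [5, 6, 8] and controls their accumulation over time [7]. Those papers delete whole samples. We reduce the perturbation that the optimizer has to correct, so our gain compounds with additional steps (Section 5).

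**Graph unlearning.** Certified removal for node classification with linear propagation is studied in [3, 4]. Our Lemma A.2 carries a familiar device from the linear setting, telescoping the powers of a stochastic matrix, through the nonlinear layers of a GST.

**Scattering transforms.** Geometric scattering was introduced in [10]. The stability theorems in [9, 11] are stated in Euclidean and operator norms. Deleting one node can have constant size in operator norm however large the graph is, so we work in $\ell_1$.

**Node-level privacy.** Preserving a statistic on well-behaved graphs while making it stable on all graphs is the idea behind the projections and Lipschitz extensions of [12, 13, 14, 15] and the recent node-stable projections of Aden-Ali et al. [16]. We borrow this idea and the use of node capacities. Our filling process is a continuous relative of the edge-addition rule in [15]. Those constructions are organized around a cap on the degree. Ours has no such cap: with one fixed parameter, it preserves the random walk on near-regular graphs of every density.

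## 3 Preliminaries

Graphs are simple and undirected, with adjacency matrix $\mathbf A$ and a node signal $\mathbf x$ satisfying $\|\mathbf x\|_\infty\le1$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm. For vectors and matrices alike, $\|\cdot\|_1$ is the sum of the absolute entries. Absolute values and inequalities are entrywise.

Given embeddings $\mathbf z_i\in\mathbb R^d$ and labels $y_i$, the training objective is
$$\mathcal L(\mathbf w,\mathcal D)=\sum_{i=1}^n\Big(\ell(\mathbf w^T\mathbf z_i,y_i)+\frac\lambda2\|\mathbf w\|^2\Big),$$
with $\ell$ convex and $\lambda>0$. Its minimizer is $\mathbf w^\star$.

**Graph embedding via GST.** Fix a shift $\mathbf S$, kernels $h_1,\dots,h_J$ and a depth $L\ge2$. Each path $(j_1,\dots,j_l)$ with $0\le l<L$ defines signals
$$\mathbf y_0=\mathbf x,\qquad \mathbf y_i=|h_{j_i}(\mathbf S)\mathbf y_{i-1}|.$$
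The vector $\Psi(\mathbf S,\mathbf x)$ lists $\mathbf 1^T\mathbf y_l$ over all paths. A graph with $g$ nodes has embedding $\mathbf z=\Psi(\mathbf S,\mathbf x)/g$.

Unless stated otherwise, the kernels are polynomials of degree at most $K\geq 1$, and $\|h_j\|_1$ is the sum of their absolute coefficients. Put
$$T=(L-1)K,\qquad \Gamma^2=\sum_{l=0}^{L-1}\Big(\sum_j\|h_j\|_1^2\Big)^l .$$
The *geometric wavelets* are $h_1(t)=1-t$ and $h_j(t)=t^{2^{j-2}}-t^{2^{j-1}}$ for $j\ge2$. The *ordinary GST* uses the lazy walk $\mathbf P=\frac12(\mathbf I+\mathbf A\mathbf D^{-1})$, where $\mathbf D$ is the degree matrix. For an isolated node $u$ we set $\mathbf P\mathbf e_u=\mathbf e_u$.

**Removal requests.** Feature removal sets one entry of $\mathbf x$ to zero. Node removal deletes a node together with its edges, and the new embedding averages over the survivors. No graph is ever emptied. To compare shifts, we pad the smaller graph with isolated nodes of signal zero, which leaves $\Psi$ unchanged. Our upper bounds also hold if the divisor $g$ is retained, as in [1].

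**Certified approximate removal.** The learner minimizes $\mathcal L(\mathbf w,\mathcal D)+\mathbf b^T\mathbf w$, where $\mathbf b\sim\mathcal N(0,\alpha^2\mathbf I)$. Let $\mathbb Q$ be the law of the unlearned model and $\mathbb P$ the law of a model retrained on the updated data. The removal is $(\epsilon,\delta)$-certified if, for all measurable $\mathcal T$,
$$\mathbb Q(\mathcal T)\le e^\epsilon\mathbb P(\mathcal T)+\delta,\qquad \mathbb P(\mathcal T)\le e^\epsilon\mathbb Q(\mathcal T)+\delta. \tag{1}$$

## 4 Unlearning Graph Classifiers

When $\mathcal D$ becomes $\mathcal D'$, the mechanism of [1] is
$$\mathbf w\mapsto\mathbf w+\mathbf H^{-1}\Delta,\qquad \mathbf H=\nabla^2\mathcal L(\mathbf w,\mathcal D'),\quad \Delta=\nabla\mathcal L(\mathbf w,\mathcal D)-\nabla\mathcal L(\mathbf w,\mathcal D'). \tag{2}$$
Let $\mathbf w'$ be the image of $\mathbf w^\star$, and let $\mathbf r=\nabla\mathcal L(\mathbf w',\mathcal D')$ be the residual. We keep the conditions that [1] places on the loss.

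**Assumption 4.1.** For all $\mathbf w$, and all embeddings before and after removal, $\|\mathbf z_i\|\le F$, $\|\nabla\ell(\mathbf w^T\mathbf z_i,y_i)\|\le C_1$ and $|\ell'|\le C_2$. Moreover, $\ell'$ is $\gamma_1$-Lipschitz and $\ell''$ is $\gamma_2$-Lipschitz.

For column-stochastic shifts, $F=\Gamma$ and $C_1=C_2\Gamma$ are always admissible (Lemma A.2). Set
$$M=\gamma_2F^3/\lambda^2,\qquad C=C_2+\gamma_1C_1F/\lambda.$$
In this notation, with $F$ derived from the frame constant, [1] proves $\|\mathbf r\|\le\frac Mn\min\{4C_1^2,C^2F^2/g\}$ for feature removal and $\|\mathbf r\|\le4MC_1^2/n$ for node removal. We start with the first of these.

**Theorem 4.2.** *Under Assumption 4.1, erasing one feature from any graph with $g$ nodes gives, for the ordinary GST,*
$$\|\mathbf r\|\le\frac M{2n}\min\Big\{4C_1^2,\ \frac{C^2\Gamma^2}{g^2}\Big\}.$$

Node removal is harder, because a large part of the walk may pass through a single node. Define
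$$\operatorname{load}(v)=\sum_{u\sim v}\frac1{\deg u},$$
and call a graph *$\tau$-balanced* if every load is at most $\tau$. This class includes all graphs of maximum degree at most $\tau$. It also includes all graphs, however dense, whose adjacent degrees differ by a factor of at most $\tau$.

**The balanced shift.** Fix $\tau\ge1$ independently of the data, and give each node an empty tank of capacity $2\tau$. A node is *open* while its tank is not full. During the time interval $[0,1]$, every node with an open neighbor pours water at unit rate, split equally among its open neighbors. Let $N_u(t)$ be the number of open neighbors of $u$ at time $t$, and let $f_v$ be the final level at $v$. Define
$$p_u=\int_0^1\frac{dt}{\max\{1,N_u(t)\}},\qquad c_v=\min\Big\{1,\,2-\frac{f_v}\tau\Big\},\qquad Q_{vu}=A_{vu}c_vp_u,$$
$$\mathbf S_\tau=\mathbf I+\tfrac12\big(\mathbf Q-\operatorname{diag}(\mathbf Q^T\mathbf 1)\big). \tag{3}$$
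The *balanced GST* is the GST with shift $\mathbf S_\tau$. It is deterministic and invariant under relabeling.

**Theorem 4.3.** *For every graph $\mathcal G$:*

1. *$\mathbf S_\tau$ is nonnegative, its columns sum to $1$, and its rows sum to at most $1+\tau/2$.*
2. *If $\mathcal G$ is $\tau$-balanced, then $\mathbf S_\tau=\mathbf P$.*
3. *For every node set $R$, $\ \|\mathbf S_\tau(\mathcal G)-\mathbf S_\tau(\mathcal G-R)\|_1\le(6\tau+3)|R|$.*

Up to a constant factor in $\tau$, no shift this stable can preserve the walk on more graphs. Indeed, a shift that equals $\mathbf P$ on $\mathcal G$ loses off-diagonal mass $\operatorname{load}(v)/2$ from row $v$ when $v$ is deleted.

Our main result is the resulting bound for node removal.

**Theorem 4.4.** *Under Assumption 4.1, deleting any node from any graph with $g$ nodes gives, for the balanced GST,*
$$\|\mathbf z-\mathbf z'\|\le\frac{\Gamma_\tau}g,\qquad \|\mathbf r\|\le\frac M{2n}\min\Big\{4C_1^2,\ \frac{C^2\Gamma_\tau^2}{g^2}\Big\}.$$
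*Here $\Gamma_\tau=\Gamma(2+9LT\tau\omega)$, and $\omega$ is any bound on $\|\mathbf S_\tau^t\mathbf 1\|_\infty$ for $0\le t<T$. The choice $\omega=(1+\tau/2)^T$ is valid for all graphs.*

**Remark.** The exponential constant can be avoided. If signals are clipped before each multiplication by the shift, as specified in Appendix C, the theorem holds on all graphs with $\omega=\tau$. The clipped embedding still equals the ordinary GST whenever the degrees within each component differ by a factor of at most $\tau$.

**Batch removal.** The same gain applies to simultaneous requests.

**Corollary 4.5.** *Suppose that Assumption 4.1 holds and that $m$ features or nodes are removed from graphs with at least $g$ nodes each. For the balanced GST,*
$$\|\mathbf r\|\le\frac{Mm^2}{2n}\min\Big\{4C_1^2,\ \frac{C^2\Gamma_\tau^2}{g^2}\Big\}.$$

**Data-dependent bounds.** If the shift is left unmodified, the cost of a deletion depends on which node leaves.

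**Theorem 4.6.** *Suppose that Assumption 4.1 holds, and let $\mathbf r_v$ be the residual after deleting $v$ from a graph with $g$ nodes.*

*(a) For the ordinary GST, put $\nu_v=\frac1T\sum_{t=1}^T(\mathbf P^t\mathbf 1)_v$. Then $\frac1g\sum_v\nu_v=1$ and*
$$\|\mathbf r_v\|\le\frac{2MC^2\Gamma^2(1+LT\nu_v)^2}{ng^2}.$$

*(b) As in [1], use the shift $\mathbf A$, retain the divisor $g$, assume $\sum_j\|h_j(\mathbf A)\mathbf y\|^2\le B^2\|\mathbf y\|^2$ before and after each deletion, and take $F^2=\sum_{l<L}B^{2l}$. Suppose that $h_j(a)=\int e^{ita}\,d\mu_j(t)$ for finite complex measures with $\kappa^2=\sum_j\big(\int|t|\,d|\mu_j|\big)^2<\infty$. Then*
$$\frac1g\sum_v\|\mathbf r_v\|\le\frac{MC^2F^2}{2ng}\Big(1+\frac{\sqrt2L\kappa\|\mathbf A\|}B\Big)^2 .$$

By (a) and Markov's inequality, all but a fraction $q$ of the nodes of any graph have residual $O(1/(q^2ng^2))$. The kernel condition in (b) holds for compactly supported kernels with a Lipschitz derivative, such as the Itersine wavelets.

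**Certification.** The passage from residuals to (1) in [2], on which [1] relies, uses only a bound on $\|\mathbf r\|$. Such a bound cannot suffice by itself. Rounding the retrained model to a fine grid leaves an arbitrarily small residual, yet produces a law singular to $\mathbb P$. We therefore prove (1) directly, controlling also the Jacobian of the residual, as is done for objective perturbation in [17].

**Theorem 4.7.** *Suppose that Assumption 4.1 holds and $\ell$ is three times continuously differentiable. Let $\epsilon,\delta\in(0,1]$ and $\Lambda=\log(30/\delta)$. Fix datasets $\mathcal D_0,\dots,\mathcal D_k$, where consecutive datasets differ in one embedding, by at most $\eta>0$. If*
$$\frac{3kMC\eta}n\Big(3+\frac{\gamma_1F^2}{\lambda n}\Big)\le\frac\epsilon{8\Lambda},\qquad \frac{9kMC^2\eta^2\sqrt\Lambda}{\epsilon n}\le\alpha\le\frac{nC_1}{\sqrt d+\sqrt{2\Lambda}+1},$$
*then noisy training on $\mathcal D_0$, followed by $k$ updates (2), is an $(\epsilon,\delta)$-certified removal with respect to $\mathcal D_k$.*

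As long as every graph keeps at least $g$ nodes, Theorem 4.4 gives $\eta=\Gamma_\tau/g$. For fixed $(\epsilon,\delta)$ and large $ng$, this certifies $k=\Omega(ng)$ node removals with $\alpha=O(1/g)$. With the estimate $\eta=O(1)$ of [1], the same conditions allow only $O(n)$ removals, and reaching that order requires constant noise.

**Algorithmic details.** To compute $\mathbf S_\tau$, find all filling rates in one pass over the edges, advance until the next tank fills, and repeat until time $1$. At most $g$ units of water are poured, so the number $k_0$ of full tanks is at most $g/(2\tau)$. The cost is $O((1+k_0)(g+|E|))$ arithmetic operations, which is linear on balanced graphs. After a request, only the affected graph is embedded again.

## 5 Discussion

**Logistic loss.** Bach's self-concordance argument [18] also improves the dependence on $\lambda$. Since $|\ell'''|\le\ell''$, we have $|\ell'(a+t)-\ell'(a)-\ell''(a)t|\le\ell''(a)t^2$ for $|t|\le1$. Hence, whenever $F\|\Delta\|\le\lambda n$,
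$$\|\mathbf r\|\le F\Delta^T\mathbf H^{-1}\Delta\le F\|\Delta\|^2/(\lambda n).$$
Stationarity gives $\lambda\|\mathbf w^\star\|^2=\frac1n\sum_ia_i/(1+e^{a_i})\le1$, where the $a_i$ are the margins. Lemma A.1 then gives $\|\Delta\|\le(1+F/(4\sqrt\lambda))\Gamma_\tau/g$. For $\lambda\le1$, the residual in this regime is $O(1/(\lambda^2ng^2))$, compared with $O(1/(\lambda^2n))$ in [1].

**Several Newton steps.** By the Taylor estimate in Lemma A.1, a Newton step turns a gradient of norm $a$ into one of norm at most $Ma^2/(2n)$. After $j$ steps on a batch of $m$ requests, the residual is therefore at most
$$\frac{2n}M\Big(\frac{MC\Gamma_\tau m}{2ng}\Big)^{2^j}.$$
Thus $m/(ng)$ replaces the ratio $m/n$ found in sample-level bounds such as [6].

**Differential privacy.** By strong convexity, deleting a node moves $\mathbf w^\star$ by at most $C\Gamma_\tau/(\lambda ng)$. On graphs with at least $g$ nodes, the Gaussian mechanism therefore gives a node-level private graph classifier with noise $O(\sqrt{\log(1/\delta)}/(\epsilon ng))$ per coordinate.

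**Limitations.** The constants are large enough that the gain concerns large graphs. We report no experiments, and we make no claim about accuracy when hubs carry the label. Theorem 4.7 treats nonadaptive requests and one released model.

## 6 Tightness of the Bounds

**Theorem 6.1.** *Take the logistic loss and the ordinary GST with geometric wavelets. There is $c=c(\lambda,J,L)>0$ such that the following hold whenever $1\le m\le n/2$.*

*(a) For every $g$, there are $n$ graphs with $g$ nodes and $m$ feature removals for which $\|\mathbf r\|\ge cm^2/(ng^2)$.*

*(b) For every even $D\ge2$ and every $g$ divisible by $D+1$, there are $n$ graphs with $g$ nodes and $m$ node removals for which $\|\mathbf r\|\ge cm^2D^2/(ng^2)$. These graphs are $D$-balanced before and after removal.*

Part (a) matches Theorem 4.2. Part (b) with $D=2$ matches Theorem 4.4 and Corollary 4.5 for every $\tau\ge2$. Part (b) with $D=g-1$ shows that the ordinary GST has worst-case residual $\Omega(1/n)$. A uniform improvement for node removal is therefore impossible for update (2) unless the embedding changes on some graphs with hubs.

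## 7 Conclusion

For random-walk scattering with polynomial wavelets, the one-step unlearning residual has order $1/(ng^2)$. The ordinary transform attains this rate for all features and for most nodes. The balanced transform attains it for every node of every graph, and agrees with the ordinary one wherever loads are at most $\tau$.

## References

[1] C. Pan, E. Chien, O. Milenkovic. Unlearning graph classifiers with limited data resources. WWW 2023. arXiv:2211.03216.

[2] C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. ICML 2020.

[3] E. Chien, C. Pan, O. Milenkovic. Certified graph unlearning. arXiv:2206.09140.

[4] L. Yi, Z. Wei. Scalable and certifiable graph unlearning: Overcoming the approximation error barrier. arXiv:2408.09212.

[5] H. Zou, A. Auddy, Y. Kwon, K. Rahnama Rad, A. Maleki. Certified data removal under high-dimensional settings. arXiv:2505.07640.

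[6] Q. Kuang, Y. Xia. Minimax Gaussian mechanisms for continual machine unlearning. arXiv:2610.11628.

[7] C. Shang, H. Zou, B. Zhu, A. Maleki. Error accumulation in second-order sequential machine unlearning. arXiv:2611.03445.

[8] N. Doikov, A. Koloskova. On optimization complexity of second-order certified unlearning. arXiv:2607.20192.

[9] F. Gama, J. Bruna, A. Ribeiro. Stability of graph scattering transforms. NeurIPS 2019.

[10] F. Gao, G. Wolf, M. Hirn. Geometric scattering for graph data analysis. ICML 2019.

[11] M. Perlmutter, A. Tong, F. Gao, G. Wolf, M. Hirn. Understanding graph neural networks with generalized geometric scattering transforms. arXiv:1911.06253.

[12] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC 2013.

[13] J. Blocki, A. Blum, A. Datta, O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. ITCS 2013.

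[14] S. Raskhodnikova, A. Smith. Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912.

[15] W.-Y. Day, N. Li, M. Lyu. Publishing graph degree distribution with node differential privacy. SIGMOD 2016.

[16] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672.

[17] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.

[18] F. Bach. Self-concordant analysis for logistic regression. Electronic Journal of Statistics, 2010.

[19] R. Ramer. On nonlinear transformations of Gaussian measures. Journal of Functional Analysis, 1974.

## A Proof of Theorem 4.2

The first lemma is the argument of [1, 2], written with an integral remainder.

**Lemma A.1.** *For any $\mathbf w$, let $\mathbf s=\mathbf H^{-1}\Delta$ and $\mathbf r(\mathbf w)=\nabla\mathcal L(\mathbf w+\mathbf s,\mathcal D')-\nabla\mathcal L(\mathbf w,\mathcal D)$. Then*
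$$\|\mathbf r(\mathbf w)\|\le\frac M{2n}\|\Delta\|^2,\qquad \|\Delta\|\le\sum_i\min\big\{2C_1,\ (C_2+\gamma_1F\|\mathbf w\|)\|\mathbf z_i-\mathbf z_i'\|\big\}.$$
*At the minimizer, $\mathbf r(\mathbf w^\star)=\mathbf r$ and $C_2+\gamma_1F\|\mathbf w^\star\|\le C$.*

*Proof.* The Hessian is $\mathbf H(\mathbf w)=\lambda n\mathbf I+\sum_i\ell''(\mathbf w^T\mathbf z_i',y_i)\mathbf z_i'\mathbf z_i'^T$. Therefore
$$\|\mathbf s\|\le\frac{\|\Delta\|}{\lambda n},\qquad \|\mathbf H(\mathbf w+\mathbf v)-\mathbf H(\mathbf w)\|_*\le n\gamma_2F^3\|\mathbf v\|. \tag{4}$$
The first claim follows from $\mathbf r(\mathbf w)=\int_0^1(\mathbf H(\mathbf w+t\mathbf s)-\mathbf H(\mathbf w))\mathbf s\,dt$. For the second, the $i$-th term of $\Delta$ is a difference of two gradients of norm at most $C_1$. Suppressing the label, it also equals
$$\ell'(\mathbf w^T\mathbf z_i)(\mathbf z_i-\mathbf z_i')+\big(\ell'(\mathbf w^T\mathbf z_i)-\ell'(\mathbf w^T\mathbf z_i')\big)\mathbf z_i'.$$
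Finally, $\nabla\mathcal L(\mathbf w^\star,\mathcal D)=0$ gives $\|\mathbf w^\star\|\le C_1/\lambda$. ∎

**Lemma A.2.** *Let $\mathbf S,\mathbf S'$ be nonnegative matrices with column sums at most $1$, and let $\|\mathbf x\|_\infty\le1$. Then*
$$\|\Psi(\mathbf S,\mathbf x)-\Psi(\mathbf S',\mathbf x')\|\le\Gamma\big(\|\mathbf x-\mathbf x'\|_1+L\mathcal E\big),\qquad \mathcal E=\sum_{t=0}^{T-1}\mathbf 1^T|\mathbf S-\mathbf S'|\,\mathbf S^t\mathbf 1.$$
*In particular, $\|\Psi(\mathbf S,\mathbf x)\|\le\Gamma\|\mathbf x\|_1$.*

*Proof.* Fix a path of length $l$, and let $\pi_i=\prod_{a\le i}\|h_{j_a}\|_1$, with $\pi_0=1$. Since $\mathbf S\ge0$, induction on $i$ gives
$$|\mathbf y_i|\le\pi_i\sum_{s=0}^{iK}\theta_{i,s}\mathbf S^s\mathbf 1 \tag{5}$$
for some weights $\theta_{i,s}\ge0$ with $\sum_s\theta_{i,s}=1$.

We have $\mathbf S^k-\mathbf S'^k=\sum_{t<k}\mathbf S'^{\,k-1-t}(\mathbf S-\mathbf S')\mathbf S^t$, and $\mathbf S'$ does not increase $\ell_1$ norms. So for $k\le K$ and $1\le i\le l$,
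$$\|(\mathbf S^k-\mathbf S'^k)\mathbf y_{i-1}\|_1\le\pi_{i-1}\sum_s\theta_{i-1,s}\sum_{t<K}\mathbf 1^T|\mathbf S-\mathbf S'|\,\mathbf S^{s+t}\mathbf 1\le\pi_{i-1}\mathcal E,$$
where we used $s+t<iK\le T$. The absolute value is $1$-Lipschitz, so $e_i=\|\mathbf y_i-\mathbf y_i'\|_1$ satisfies
$$e_i\le\|h_{j_i}\|_1e_{i-1}+\pi_i\mathcal E.$$
Hence $e_l\le\pi_l(e_0+l\mathcal E)$. The coordinate of $\Psi$ belonging to this path changes by at most $e_l$, and the numbers $\pi_l^2$ sum to $\Gamma^2$ over all paths. For the last claim, take $\mathbf S'=\mathbf S$ and $\mathbf x'=0$. ∎

For feature removal, $\mathcal E=0$ and $\|\mathbf x-\mathbf x'\|_1\le1$. Thus $\|\mathbf z-\mathbf z'\|\le\Gamma/g$, and Lemma A.1 proves the theorem. ∎

## B Proof of Theorem 4.3

We use a more general process, indexed by a set $X$ of nodes that pour and a set $R$ of nodes whose tanks start full. It satisfies
$$p_u(t)=\int_0^t\frac{\mathbb 1[u\in X]\,ds}{\max\{1,N_u(s)\}},\qquad f_v(t)=\min\Big\{2\tau,\ 2\tau\mathbb 1[v\in R]+\sum_{u\sim v}p_u(t)\Big\}. \tag{6}$$
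Rates are constant between the finitely many times at which a tank fills, so the process is well defined. Define $c_v$ and $\mathbf Q^{X,R}$ as before, from the values at time $1$. Note that
$$c_v>0\ \Longrightarrow\ \sum_{u\sim v}p_u=f_v<2\tau. \tag{7}$$
Let $V$ be the node set. The matrix of $\mathcal G$ is $\mathbf Q^{V,\emptyset}$. The padded matrix of $\mathcal G-R$ is $\mathbf Q^{V\setminus R,R}$, because in that process the nodes of $R$ neither pour nor receive.

**Part 1.** Since $N_u(t)$ is nonincreasing, $p_u\le1/\max\{1,N_u(1)\}$. Only open nodes have $c_v>0$, so column $u$ of $\mathbf Q$ sums to at most $N_u(1)p_u\le1$. By (7), row $v$ sums to $c_vf_v\le\tau$. The claims now follow from (3).

**Part 2.** Until some tank fills, $f_v(t)=t\operatorname{load}(v)\le\tau$. Hence no tank fills, $c_v=1$ for all $v$, and $p_u=1/\deg u$ for every nonisolated $u$. This gives $\mathbf S_\tau=\mathbf P$.

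**Part 3.** Let $X\subseteq X'$ and $R\subseteq R'$, and mark the second process with primes. We prove that
$$\|\mathbf Q^{X,R}-\mathbf Q^{X',R'}\|_1\le6\tau|R'\setminus R|+3|X'\setminus X|. \tag{8}$$

*Monotonicity.* We claim that $p\le p'$, $f\le f'$ and $N\ge N'$ at all times. This holds at time $0$. Split $[0,1]$ at the times when a tank fills in either process, and suppose that the claim holds at the start of an interval. Both sets of open nodes stay fixed until its end, so each integrand in (6) is at least as large in the primed process. Thus $p\le p'$ on the closed interval. By (6), $f\le f'$ there, and so $N\ge N'$.

*Conservation.* The total amount of water at time $1$ is
$$\sum_vf_v=2\tau|R|+\sum_{u\in X}\int_0^1\mathbb 1[N_u(t)\ge1]\,dt .$$
Since $N'\le N$, no node of $X$ pours more in the primed process. Therefore
$$\sum_v(f_v'-f_v)\le2\tau|R'\setminus R|+|X'\setminus X|. \tag{9}$$

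*From levels to entries.* Monotonicity gives $c\ge c'$ and $p\le p'$. Hence, for each row $v$,
$$\sum_{u\sim v}|c_vp_u-c_v'p_u'|\le(c_v-c_v')\sum_{u\sim v}p_u+c_v'\sum_{u\sim v}(p_u'-p_u).$$
The first term vanishes unless $c_v>0$. In that case, (7) and $c_v-c_v'\le(f_v'-f_v)/\tau$ bound it by $2(f_v'-f_v)$. The second term vanishes unless $c_v'>0$. In that case, (7) applies to both processes and bounds it by $f_v'-f_v$. Summing over $v$ and applying (9) proves (8).

Now compare each of $(V,\emptyset)$ and $(V\setminus R,R)$ with $(V,R)$. By (8), the two distances are at most $6\tau|R|$ and $3|R|$. Finally, (3) gives $\|\mathbf S_\tau-\mathbf S_\tau'\|_1\le\|\mathbf Q-\mathbf Q'\|_1$. ∎

## C Proof of Theorem 4.4 and Corollary 4.5

Suppose that a graph with $g$ nodes receives $a$ requests, of which $a'$ are node removals. Lemma A.2 gives $\|\Psi'\|\le\Gamma(g-a')$, so
$$\|\mathbf z-\mathbf z'\|=\Big\|\frac\Psi g-\frac{\Psi'}{g-a'}\Big\|\le\frac{\|\Psi-\Psi'\|+\Gamma a}g. \tag{10}$$
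We have $\|\mathbf x-\mathbf x'\|_1\le a$. By Theorem 4.3 and $\tau\ge1$,
$$\mathcal E\le T\omega\|\mathbf S_\tau-\mathbf S_\tau'\|_1\le9T\tau\omega a.$$
Lemma A.2 and (10) now give $\|\mathbf z-\mathbf z'\|\le a\Gamma_\tau/g$. The row-sum bound in Theorem 4.3 justifies $\omega=(1+\tau/2)^T$. Summing over the at most $m$ affected graphs in Lemma A.1 proves both statements. ∎

**The clipped variant.** At step $i$ of a path, replace each multiplication by $\mathbf S=\mathbf S_\tau$ with the map $\mathcal S(\mathbf y)=\mathbf S\operatorname{clip}(\mathbf y)$, where entries are clipped to $[-\tau\pi_{i-1},\tau\pi_{i-1}]$. Powers of $\mathbf S$ become iterates of $\mathcal S$. Then $\mathcal S(0)=0$ and
$$\|\mathcal S(\mathbf y)-\mathcal S'(\mathbf y')\|_1\le\|\mathbf y-\mathbf y'\|_1+\tau\pi_{i-1}\|\mathbf S-\mathbf S'\|_1.$$
The recursion for $e_i$ in Lemma A.2 therefore holds with $\mathcal E=K\tau\|\mathbf S-\mathbf S'\|_1$. Since $K\le T$, the proof above applies with $\omega=\tau$.

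Suppose now that the degrees in a nontrivial component lie in $[D_0,\tau D_0]$. The component is $\tau$-balanced, so $\mathbf S_\tau=\mathbf P$ on it. Since $\mathbf P$ fixes the degree vector, $\mathbf P^t\mathbf 1\le\deg/D_0\le\tau\mathbf 1$ for all $t$. The bound $\mathbf P^t\mathbf 1\le\tau\mathbf 1$ also holds at isolated nodes. By (5), clipping never takes effect.

## D Proof of Theorem 4.6

**(a)** The matrix $\mathbf P$ is column-stochastic, so $\sum_v\nu_v=g$. If $v$ is isolated, then $\mathbf P'=\mathbf P$. Otherwise, column $v$ changes by $1$ in $\ell_1$ norm, each column $u\sim v$ changes by $1/\deg u$, and the other columns are unchanged. In both cases,
$$\mathbf 1^T|\mathbf P-\mathbf P'|\le2\mathbf e_v^T\mathbf P,$$
so $\mathcal E\le2T\nu_v$. Lemma A.2 and (10) give $\|\mathbf z-\mathbf z'\|\le2\Gamma(1+LT\nu_v)/g$. Now apply Lemma A.1.

**(b)** A superscript $v$ marks quantities after the deletion of $v$. For any complex vector $\mathbf y$,
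$$(\mathbf A-\mathbf A^v)\mathbf y=(\mathbf A\mathbf y)_v\mathbf e_v+y_v\mathbf A\mathbf e_v.$$
The two terms are orthogonal, so $\sum_v\|(\mathbf A-\mathbf A^v)\mathbf y\|^2\le2\|\mathbf A\|^2\|\mathbf y\|^2$. Duhamel's formula reads
$$e^{it\mathbf A}-e^{it\mathbf A^v}=i\int_0^te^{i(t-s)\mathbf A^v}(\mathbf A-\mathbf A^v)e^{is\mathbf A}\,ds.$$
The exponentials are unitary. Integrating against $\mu_j$ and applying Minkowski's inequality gives
$$\sum_{v,j}\|(h_j(\mathbf A)-h_j(\mathbf A^v))\mathbf y\|^2\le2\kappa^2\|\mathbf A\|^2\|\mathbf y\|^2 .$$

Let $E_l^2$ be the sum of $\|\mathbf y_l-\mathbf y_l^v\|^2$ over all $v$ and all paths of length $l$. Then $E_0\le\sqrt g$. The signals in layer $l-1$ have total squared norm at most $B^{2l-2}g$. The triangle inequality and the frame bound for $\mathbf A^v$ therefore give
$$E_l\le BE_{l-1}+\sqrt2\kappa\|\mathbf A\|B^{l-1}\sqrt g.$$
Hence $E_l\le B^l\sqrt g\,(1+\sqrt2\,l\kappa\|\mathbf A\|/B)$. By Cauchy–Schwarz,
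$$\sum_v\|\mathbf z-\mathbf z^v\|^2\le\frac1g\sum_{l<L}E_l^2\le F^2\big(1+\sqrt2L\kappa\|\mathbf A\|/B\big)^2.$$
Lemma A.1 completes the proof. ∎

## E Proof of Theorem 4.7

The following lemma uses the Gaussian change of variables familiar from [19].

**Lemma E.1.** *Let $\boldsymbol\xi\sim\mathcal N(0,\mathbf I_d)$. Let $\mathbf u:\mathbb R^d\to\mathbb R^d$ be continuously differentiable, with $\|\mathbf u\|\le\mu=\epsilon/(2\sqrt\Lambda)$ and with Jacobian satisfying $\|\partial\mathbf u\|_*\le\varrho=\epsilon/(4\Lambda)$. Then the laws $\mathbb P$ of $\boldsymbol\xi$ and $\mathbb Q$ of $\boldsymbol\xi+\mathbf u(\boldsymbol\xi)$ satisfy (1) with parameters $(\epsilon,\delta/2)$.*

*Proof.* Let $t=2\Lambda/\epsilon\ge1$, so that $t\varrho=1/2$ and $t^2\mu^2=\Lambda$. For $|a|\le t$, the map $a\mathbf u$ is a contraction, so $\mathrm{id}+a\mathbf u$ is a diffeomorphism. The absolute eigenvalues of a matrix sum to at most its nuclear norm, and hence
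$$1-|a|\varrho\le|\det(\mathbf I+a\,\partial\mathbf u)|\le e^{|a|\varrho}.$$
Changing variables in the Gaussian integral gives
$$1=\mathbb E\big[e^{-a\langle\boldsymbol\xi,\mathbf u\rangle-a^2\|\mathbf u\|^2/2}\,|\det(\mathbf I+a\,\partial\mathbf u)|\big].$$
Taking $a=\mp t$ yields $\mathbb Ee^{\pm t\langle\boldsymbol\xi,\mathbf u\rangle}\le2e^{t^2\mu^2/2}$.

The value of $\log(d\mathbb P/d\mathbb Q)$ at $\boldsymbol\xi+\mathbf u(\boldsymbol\xi)$ is
$$Y=-\langle\boldsymbol\xi,\mathbf u\rangle-\|\mathbf u\|^2/2+\log|\det(\mathbf I+\partial\mathbf u)|.$$
The last term has absolute value at most $2\varrho$. Thus
$$\mathbb Ee^{\pm tY}\le2e^{t^2\mu^2/2+t\mu^2/2+2t\varrho}\le2e^{\Lambda+1}.$$
Since $t\epsilon=2\Lambda$,
$$\mathbb Q\Big(\frac{d\mathbb Q}{d\mathbb P}>e^\epsilon\Big)\le2e^{1-\Lambda},\qquad \mathbb P\Big(\frac{d\mathbb P}{d\mathbb Q}>e^\epsilon\Big)=\mathbb E\big[e^Y\mathbb 1[Y>\epsilon]\big]\le\mathbb Ee^{tY-(t-1)\epsilon}\le2e^{2-\Lambda}.$$
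Both bounds are below $\delta/2$, which proves the lemma. ∎

**Reduction to the noise.** Let $G_j=\nabla\mathcal L(\cdot,\mathcal D_j)$. By strong convexity, $G_j$ is a diffeomorphism whose inverse is $1/(\lambda n)$-Lipschitz. Let $\mathbf w_j$ be the model after $j$ updates, and put $\mathbf b_j=-G_j(\mathbf w_j)$. With $\mathbf r_j(\cdot)$ as in Lemma A.1,
$$\mathbf b_0=\mathbf b,\qquad \mathbf b_j=\mathbf b_{j-1}-\mathbf r_j\big(G_{j-1}^{-1}(-\mathbf b_{j-1})\big). \tag{11}$$
The unlearned model is $G_k^{-1}(-\mathbf b_k)$, while the retrained model has the law of $G_k^{-1}(-\mathbf b)$. It suffices to compare the laws of $\mathbf b_k$ and $\mathbf b$.

Choose a smooth, radial, $1$-Lipschitz map $\Pi$ that fixes the ball of radius $2C_1/\lambda$ and takes values in the ball of radius $3C_1/\lambda$. We first study (11) with $\mathbf r_j\circ\Pi$ in place of $\mathbf r_j$.

**One update.** On the larger ball, Lemma A.1 gives $\|\Delta\|\le3C\eta$ and $\|\mathbf r_j\|\le9MC^2\eta^2/(2n)$. Set
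$$\kappa_0=3MC\eta/n\le1,\qquad \kappa_1=\kappa_0\big(3+\gamma_1F^2/(\lambda n)\big).$$
Differentiating $\mathbf H\mathbf s=\Delta$ gives
$$\mathbf H\,\partial\mathbf s+\mathbf N=\partial\Delta,\qquad \mathbf N=\sum_i\ell'''(\mathbf w^T\mathbf z_i',y_i)\,(\mathbf s^T\mathbf z_i')\,\mathbf z_i'\mathbf z_i'^T.$$
Here $\|\mathbf N\|_*\le n\gamma_2F^3\|\mathbf s\|\le\lambda n\kappa_0$. The matrix $\partial\Delta$ is a difference of two positive semidefinite matrices of norm at most $\gamma_1F^2$, so it has norm at most $\gamma_1F^2$. Hence $\|\partial\mathbf s\|\le\kappa_0+\gamma_1F^2/(\lambda n)$.

Differentiating $\mathbf r_j=G_j(\mathbf w+\mathbf s)-G_j(\mathbf w)-\Delta$ gives
$$\partial\mathbf r_j=\big(\mathbf H(\mathbf w+\mathbf s)-\mathbf H(\mathbf w)\big)(\mathbf I+\partial\mathbf s)-\mathbf N.$$
By (4), $\|\partial\mathbf r_j\|_*\le\lambda n\kappa_0(2+\|\partial\mathbf s\|)\le\lambda n\kappa_1$. Each step of the modified recursion therefore has a Jacobian within $\kappa_1$ of $\mathbf I$ in nuclear norm.

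**All updates.** By the hypotheses and the chain rule, the modified recursion satisfies, for every $j\le k$,
$$\|\mathbf b_j-\mathbf b\|\le\frac{\alpha\epsilon}{2\sqrt\Lambda},\qquad \Big\|\frac{\partial\mathbf b_k}{\partial\mathbf b}-\mathbf I\Big\|_*\le(1+\kappa_1)^k-1\le2k\kappa_1\le\frac\epsilon{4\Lambda}.$$
Lemma E.1, applied with $\boldsymbol\xi=\mathbf b/\alpha$, gives (1) with parameters $(\epsilon,\delta/2)$ for this recursion.

**Removing the cutoff.** By Gaussian concentration, $\|\mathbf b\|\le\alpha(\sqrt d+\sqrt{2\Lambda})$ except with probability $e^{-\Lambda}=\delta/30$. On that event, $\|\mathbf b_j\|\le nC_1$ for all $j$, so $\|G_j^{-1}(-\mathbf b_j)\|\le2C_1/\lambda$ and $\Pi$ has no effect. The true and modified laws thus differ by at most $\delta/30$ in total variation. Since $\delta/2+e^\epsilon\delta/30<\delta$, the theorem follows. ∎

## F Proof of Theorem 6.1

Let $\beta=\min\{1,\sqrt\lambda/\Gamma\}$. We construct a graph and a request for which $\mathbf z'=\theta\mathbf z$, where $\theta\in[0,1]$ and $\zeta=\|\mathbf z\|\in[\beta/3,\sqrt\lambda]$. The upper bound on $\zeta$ follows from Lemma A.2 whenever $\|\mathbf x\|_\infty\le\beta$.

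**Construction for (a).** Take the edgeless graph with $\mathbf x=\beta\mathbf 1$. Since $h_j(1)=0$, only the root coefficient is nonzero. Thus $\zeta=\beta$, and erasing a feature gives $1-\theta=1/g$.

**Construction for (b).** Take $g/(D+1)$ disjoint stars with $D$ leaves each. In each star, put signal $0$ on the center, $\beta$ on half of the leaves and $-\beta$ on the rest. Then $\mathbf P\mathbf x=\mathbf x/2$, so the coefficient of $h_1$ is $\beta D/(2(D+1))\ge\beta/3$.

Delete one center. Its leaves become isolated, and together they contribute zero to every coordinate of $\Psi$. Since $\Psi$ is additive over components,
$$\mathbf z'=\frac{g-D-1}{g-1}\,\mathbf z,\qquad 1-\theta\ge\frac Dg.$$
All loads are at most $D$, both before and after the deletion.

**The residual.** Take $n$ copies of the graph, all labeled $+1$, and apply the request to $m$ of them. The minimizer and the Newton step lie on the line through $\mathbf z$, so we compute in that coordinate.

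Let $\sigma$ be the sigmoid, let $w>0$ be the minimizer, and put $a=w\zeta$. Stationarity gives $\lambda w=\zeta\sigma(-a)$. Hence $a\le1/2$ and, since $\sigma(-1/2)>1/3$, also $a\ge\zeta^2/(3\lambda)$. With $\psi(t)=t\sigma(-ta)$, we have
$$\Delta=-m\zeta\big(\psi(1)-\psi(\theta)\big),\qquad \psi'(t)=\sigma(-ta)\big(1-ta\,\sigma(ta)\big)\ge\tfrac16\quad(0\le t\le1).$$
The Hessian lies in $[\lambda n,2\lambda n]$. The step $s$ is therefore negative, and
$$\frac{m\zeta(1-\theta)}{12\lambda n}\le|s|\le\frac{m\zeta\sigma(-a)}{\lambda n}=\frac{mw}n\le\frac w2 .$$

For the logistic loss with label $+1$, $\ell'''<0$ on $(0,\infty)$. Let $c_0>0$ be the minimum of $|\ell'''|$ on $[\beta^2/(54\lambda),1/2]$, an interval that contains $[a/2,a]$. On $[w/2,w]$, every graph contributes nonpositively to the third derivative of the updated objective. The unchanged graphs, of which there are at least $n/2$, contribute at most $-c_0\zeta^3$ each. Taylor's theorem now gives
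$$\|\mathbf r\|\ge\frac{nc_0\zeta^3s^2}4\ge\frac{c_0(\beta/3)^5}{576\,\lambda^2}\cdot\frac{m^2(1-\theta)^2}n .$$
Substituting the two estimates for $1-\theta$ proves (a) and (b). ∎
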